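# Which Clients Are Worth Recruiting? Short Proofs of Optimal Client Recruitment in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Before federated training starts, an operator must decide which clients to recruit. Ruan, Zhang, and Joe-Wong model this decision as a nonlinear subset selection problem and solve it exactly. Without constraints, every optimal recruitment is a prefix of the clients sorted by a score. With cost and completion time constraints, the optimum can be read from a knapsack table. We give simpler, self-contained proofs of both statements, for every representativeness exponent $0<\beta<1$. The first compares two adjacent chords of a convex function. The second evaluates one minimum in two orders. Neither proof needs a sign analysis of derivatives or an argument by contradiction.

**Index Terms**—Federated Learning, Client Recruitment, Convexity, Dynamic Programming

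## 1 Introduction

Federated learning trains a common model on data that stays on its owners' devices [4]. The outcome depends on who takes part. An additional client brings more samples, but those samples may be skewed, and the client may slow the training and ask to be paid.

Ruan, Zhang, and Joe-Wong [7] formalize this tradeoff as the **client recruitment** problem. Their main result is its exact solution, in two parts. Their Proposition 4 describes the unconstrained optima, and their Proposition 5 states that a dynamic programming (DP) algorithm finds the constrained optimum. This paper asks: *how little is needed to prove these two statements?*

A proof faces three **challenges**. First, the objective is a ratio plus a power of its denominator, so the effect of a client need not be monotone in the size of its dataset. Second, the completion time is an expectation that couples all device groups. Third, the DP table optimizes a different objective under relaxed constraints. In [7], the first two challenges are met by treating integer parameters as real variables and differentiating. The third is met by determining the exact table entry at an optimal recruitment. All three computations can be avoided.

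The **contributions of this paper** are:

- We prove the unconstrained result with *one chain of three inequalities*, which also identifies the recruitment threshold.
- We obtain the required monotonicity of the completion time *without computing any distribution*.
- We prove the constrained result by *exchanging two minimizations*. This shows at once that the algorithm reaches the optimal value and never reports a smaller one.

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 proves the two results, Section 5 compares the proofs with the original ones, and Section 6 concludes.

## 2 Related Works

**Client recruitment.** The model, the algorithms, and the optimality statements studied here are all due to [7]. Scheltjens et al. [8] adapt the client score to hospital data and recruit up to a tunable cutoff. Wang et al. [10] study pricing for clients who arrive over time, which is a different model. We know of no proof of the two statements other than the one in [7].

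**Sorted optima** appear in several other fields. Chakravarty et al. [1] give conditions under which a partitioning problem has an optimum made of consecutive items. Neill [6] shows that suitable quasi-convex functions of two additive statistics are maximized by a prefix in a priority order. Closest to our argument, Shen et al. [9] minimize a linear function plus the square root of another over binary vectors by sorting ratios. Testing an optimum against one insertion and one deletion, and comparing the two by convexity, is an idea from this literature [6, 9]. Clearing a denominator at the optimal value is Dinkelbach's device [2].

**Knapsack methods.** The DP recursion is classical [3]. Optimizing a monotone function of a few linear quantities by scanning their tradeoffs is also standard; see, e.g., [5].

None of these techniques is new. Our contribution is to use them to replace the analysis in [7]. The proofs below rely on no result from the cited papers.

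## 3 Problem Formulation

We restate Problem 2 of [7], writing a recruitment as a set $A\subseteq[K]=\{1,\dots,K\}$, where $K\ge1$. Client $k$ has $n_k\ge1$ samples, a score $s_k\ge0$ (lower is better), a price $c_k\ge0$, and a device group $\mathcal Z(k)\in[N]$. Let $e_z$ be the $z$th unit vector of $\mathbb R^N$, and put

$$
n(A)=\sum_{k\in A}n_k,\quad S(A)=\sum_{k\in A}n_ks_k,\quad c(A)=\sum_{k\in A}c_k,\quad m(A)=\sum_{k\in A}e_{\mathcal Z(k)}.
$$

Vectors are compared coordinatewise. The limits $I_t$ and $I_c$ below are nonnegative.

**Problem 1.** *Client Recruitment*

$$
\min_{A\subseteq[K]} f(A)\qquad\text{s.t.}\qquad g_t(m(A))\le I_t,\quad c(A)\le I_c .
$$

We now define the objective $f$ and the completion time $g_t$.

### 3.1 Accuracy Metrics

Fix $0<\beta<1$. The model in [7] uses $\beta=1/2$, and its proofs cover this whole range. Define

$$
f(A)=F(S(A),n(A)),\qquad F(s,n)=\frac sn+n^{-\beta},\qquad F(s,0)=\infty. \tag{1}
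$$

For $s,n\ge0$, the function $F$ is nondecreasing in $s$ and nonincreasing in $n$. An optimal value of $\infty$ means that no nonempty recruitment is feasible.

### 3.2 System Metrics

Training lasts $T$ rounds, each with deadline $E_0$. A client in group $z$ is active with probability $p_z=q_r^z/(q_f^z+q_r^z)$, where $q_f^z$ and $q_r^z$ are the group's failure and recovery rates. Active clients in that group have nonnegative random runtimes $Y_1^z,Y_2^z,\dots$, which are exponential in [7]. For a vector $m$ of group counts, the completion time [7, Eq. (13)] is

$$
g_t(m)=T\Big(E_0-\big(E_0-\Gamma(m)\big)\prod_{z=1}^Np_z^{m_z}\Big),\qquad
\Gamma(m)=\mathbb E\Big[\min\Big\{E_0,\max_{z,\;r\le m_z}Y_r^z\Big\}\Big]. \tag{2}
$$

An empty maximum here is $0$, so $g_t(0)=0$.

**Proposition 1.** *If $m\le m'$, then $g_t(m)\le g_t(m')$.*

*Proof.* Adding variables to a maximum cannot lower it, so $\Gamma$ is nondecreasing. Also $\Gamma\le E_0$. Hence $E_0-\Gamma(m)$ and $\prod_zp_z^{m_z}$ are both nonnegative and nonincreasing in $m$, and so is their product. □

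## 4 The Optimal Client Recruitment

### 4.1 Unconstrained Optimization

We begin with $I_t=I_c=\infty$.

**Proposition 2.** *(Unconstrained Recruitment, [7, Proposition 4]) Let $A$ be any minimizer of $f$. Then $s_j<s_i$ for all $j\in A$ and $i\notin A$. In particular, if $s_1\le\dots\le s_K$, then $A=\{1,\dots,|A|\}$.*

Thus, sorting the clients and comparing the $K$ nonempty prefixes finds an optimum in $O(K\log K)$ time. This is Algorithm 1 of [7].

To picture the proof, plot each recruitment $B$ at the point $(n(B),S(B))$. All these points lie on or above a strictly convex curve through the optimum. Adding or removing client $k$ moves a point along a line of slope $s_k$. To avoid falling below the curve, a step to the left of the optimum must be shallow, and a step to the right must be steep.

*Proof.* Let $v=f(A)<\infty$ and $n=n(A)$. The function $h(t)=vt-t^{1-\beta}$ is strictly convex on $[0,\infty)$. Multiplying $f(B)\ge v$ by $n(B)$ gives

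$$
S(B)\ge h(n(B))\quad\text{for all }B\subseteq[K],\text{ with equality for }B=A. \tag{3}
$$

(For $B=\emptyset$, this reads $0\ge0$.) Taking $B=A\setminus\{j\}$ and $B=A\cup\{i\}$ gives the outer inequalities in

$$
s_j\;\le\;\frac{h(n)-h(n-n_j)}{n_j}\;<\;\frac{h(n+n_i)-h(n)}{n_i}\;\le\;s_i , \tag{4}
$$

and strict convexity gives the middle one. □

As a by-product, the tangent slope $h'(n)$ lies strictly above every left chord slope in (4) and strictly below every right one. Every optimum therefore satisfies

$$
A=\Big\{k:\;s_k<\frac{S(A)}{n(A)}+\beta\,n(A)^{-\beta}\Big\}.
$$

### 4.2 Constrained Optimization

We first state the algorithm of [7]. It uses costs and weighted scores as table indices, so, as in [7], these lie on a grid. The $c_k$ and $I_c$ are integers, and the $n_ks_k$ are multiples of a step $\delta>0$. The pseudocode in [7] has $\delta=1$. Define

$$
I_s=S([K]),\qquad M_z=\max\big\{r\in\mathbb Z:\;0\le r\le m_z([K]),\;\;g_t(re_z)\le I_t\big\}, \tag{5}
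$$

and let $M=(M_1,\dots,M_N)$.

Give client $k$ the load $a_k=(e_{\mathcal Z(k)},c_k,n_ks_k)$. A set $A$ then has total load $a(A)=(m(A),c(A),S(A))$. The table $\phi$ is indexed by $k$ and by the grid points $b$ with $0\le b\le(M,I_c,I_s)$. It is filled by

$$
\phi(0,b)=0,\qquad \phi(k,b)=\max\{\phi(k-1,b),\;\phi(k-1,b-a_k)+n_k\}, \tag{6}
$$

where the second term is omitted unless $a_k\le b$. The algorithm then visits the cells

$$
V=\big\{(m,s):\;m\in\mathbb Z^N,\;0\le m\le M,\;g_t(m)\le I_t,\;s\in\{0,\delta,\dots,I_s\}\big\}.
$$

**Algorithm 1** *DP and Revisit* ([7, Algorithms 2 and 3]).

```
procedure OPTIMIZE
    for k = 0, 1, ..., K do
        compute φ(k, b) for every index b by (6)
    return the minimum of F(s, φ(K, m, I_c, s)) over (m, s) in V
```

This differs from the printed pseudocode in two details. The filling loops in [7] start at $m_z=1$, but entries with $m_z=0$ are also read, so we fill them too. We also omit an early exit that returns $\infty$ when the whole table is zero, since the last line does the same.

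**Proposition 3.** *(Constrained Recruitment, [7, Proposition 5]) Algorithm 1 returns the optimal value of Problem 1.*

The algorithm chooses the best recruitment for each cell. Choosing instead the best cell for each recruitment gives back Problem 1.

*Proof.* By induction on $k$,

$$
\phi(k,b)=\max\{n(A):\;A\subseteq[k],\;a(A)\le b\}, \tag{7}
$$

because the two terms in (6) account for the sets that omit $k$ and the sets that contain $k$.

Consider all triples $(A,m,s)$ with $(m,s)\in V$ and $a(A)\le(m,I_c,s)$. We minimize $F(s,n(A))$ over these triples in two orders.

*Fix $(m,s)$ first.* Since $F$ is nonincreasing in $n$, (7) shows that the minimum over $A$ is $F(s,\phi(K,m,I_c,s))$. So the overall minimum is the algorithm's output.

*Fix $A$ first.* If $A$ occurs in a triple, then $c(A)\le I_c$, and $g_t(m(A))\le g_t(m)\le I_t$ by Proposition 1. Hence $A$ is feasible. Conversely, a feasible $A$ has $g_t(m_z(A)e_z)\le g_t(m(A))\le I_t$ for every $z$. Thus $m(A)\le M$, and $A$ occurs in the triple $(A,m(A),S(A))$. This triple has the least possible $s$, so the minimum over $(m,s)$ is $F(S(A),n(A))=f(A)$. So the overall minimum is also the optimal value of Problem 1. □

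To obtain the recruitment itself, trace (6) backward from a minimizing cell $(m,s)$. This yields a triple $(A,m,s)$ that attains the minimum. Then $A$ is feasible and $f(A)\le F(s,n(A))$, so $A$ is optimal. The algorithm and its complexity are those of [7], with a table of $(K+1)(I_c+1)(I_s/\delta+1)\prod_z(M_z+1)$ entries.

The grid serves only to bound the size of the table. For arbitrary nonnegative real data, (6) and (7) make sense for all real $b\ge0$, and the proof is unchanged if $s$ ranges over the subset sums $S(A)$. Alternatively, one can round each $n_ks_k$ up to a multiple of $\delta$. This raises $f(A)$ by at most $\delta|A|/n(A)\le\delta$ for each nonempty $A$ and does not affect feasibility. The recruitment returned is then within $\delta$ of optimal.

## 5 Proof Comparison

Table 1 lists the steps of the two treatments, including the supporting results on which the main statements depend.

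TABLE 1
Steps in the two proofs

| Claim | Proof in [7] | Proof here |
|---|---|---|
| Optima are prefixes | Lemma 3 differentiates $f$ in a dataset size and distinguishes two shapes of the resulting curve. Proposition 4 then argues by contradiction, raising a skipped client's score and merging it with a recruited client. | The chain (4), with no auxiliary lemma and no modified clients. |
| Completion time is monotone | Proposition 2 computes a distribution function, integrates its tail, differentiates under the integral sign, and applies the product rule. | A product of two nonnegative, nonincreasing factors is nonincreasing. |
| The output is at most the optimum | Proposition 5 determines the table entry at an optimum by two separate contradictions. | One exchange of minimizations. The value of that entry is never needed. |
| The output is at least the optimum | Left implicit. | The same exchange. |

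The first two rows use different arguments from those of [7]. The last two rest on the same monotonicity of $F$ as the original, but remove its intermediate identity and cover both directions.

One could also approach the prefix property through general theorems such as those in [1, 6]. That route requires both their proofs and a check of their hypotheses, and it yields the existence of a sorted optimum. The chain (4) is the whole argument, and it applies to every optimum.

## 6 Conclusion

This paper gives short proofs of both parts of the optimal recruitment result of Ruan, Zhang, and Joe-Wong. The unconstrained part needs only the strict concavity of $t^{1-\beta}$. The constrained part needs only the monotonicity of $F$ and $g_t$, together with the knapsack recursion. The latter proof therefore applies unchanged to non-exponential runtimes, and to any objective that is nondecreasing in the total weighted score and nonincreasing in the number of samples.
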